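# How to Forget on a Directed Feedback Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

A UCB policy in a changing environment must forget old rewards, usually by a sliding window, by discounting, or by restarts. We ask whether this choice affects how much the policy gains from side observations. On undirected feedback graphs it does not. On directed graphs it decides the dependence of the regret on the graph. Let $K$ be the number of arms, $\alpha$ the independence number, $V$ the variation of the mean rewards, and $T$ the horizon. We give a deterministic UCB index that never consults the graph, and determine its worst-case dynamic regret over long horizons to be $\tilde\Theta((AV)^{1/3}T^{2/3})$. With discounting or restarts, $A=\alpha$. With a sliding window, $A=K$ even when $\alpha=1$. For a window whose weights vanish at its edge with exponent $p$, we get $A=\min\{K,\alpha^{1+p}K^{1-p}\}$ if $p\le1$ and $A=\min\{K,\alpha^{1+1/p}\}$ if $p\ge1$.

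## 1 Introduction

In a bandit problem with graph feedback, playing one of $K$ arms also reveals the rewards of its neighbors in a graph (Mannor and Shamir 2011; Caron et al. 2012). These side observations reduce the effective number of arms from $K$ to the independence number $\alpha$. On undirected graphs, the usual UCB policy obtains this reduction simply by recording what it sees (Lykouris, Tardos, and Wali 2020). On directed graphs, the best published guarantee for an optimistic policy that we know of depends on the size of the largest acyclic subgraph (Dann et al. 2020). That size can be $K$ when $\alpha=1$.

When rewards change over time, UCB also needs a rule for forgetting. Lu, Hu, and Zhang (2021) combined side observations with a sliding window in their algorithm UCB-NEW. They analyzed it on undirected graphs and asked whether UCB extends to directed ones. The window looks like an incidental choice, since without side observations windows, discounting and restarts give the same rates up to logarithms. We ask whether it is incidental: *does the value of side observations depend on how they are forgotten?*

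We first show that on a graph with $\alpha=1$, one arbitrarily small change in the rewards can trap sliding-window UCB in a cycle. From then on it explores, up to a constant factor, as if it had no side observations.

We then show that optimism is not at fault. A small modification of the index, Ratchet-UCB, has stationary regret $\tilde O(\sqrt{\alpha T}+K)$ on every directed graph. With discounting or restarts, its dynamic regret is $\tilde O((\alpha V)^{1/3}T^{2/3})$ over long horizons.

Finally, we determine what lies between these extremes. For windows that taper with exponent $p$, we prove upper and lower bounds that match up to logarithms. The worst-case regret of Ratchet-UCB with its best memory length is $\tilde\Theta((AV)^{1/3}T^{2/3})$, with $A$ as follows.

| Forgetting rule | Effective number of arms $A$ |
|---|---|
| Sliding window, $p=0$ | $K$ |
| Taper, $0<p<1$ | $\min\{K,\alpha^{1+p}K^{1-p}\}$ |
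| Triangular window, $p=1$ | $\min\{K,\alpha^2\}$ |
| Taper, $p>1$ | $\min\{K,\alpha^{1+1/p}\}$ |
| Discounting or restarts | $\alpha$ |

The triangular window is a threshold: $A$ is bounded by a function of $\alpha$ exactly when $p\ge1$.

## 2 Related Work

Discounted UCB is due to Kocsis and Szepesvári (2006). Garivier and Moulines (2011) analyzed it together with sliding-window UCB. Besbes, Gur, and Zeevi (2014) studied restarts under a variation budget. They also proved that with $K\ge2$ arms, no side observations, and $1/K\le V\le T/K$, every policy has worst-case regret $\Omega((KV)^{1/3}T^{2/3})$. Adding zero-reward arms adjacent to one of $\alpha\ge2$ such arms shows that no policy improves on the last row of the table.

For undirected feedback, the layering argument of Lykouris, Tardos, and Wali (2020), refined by Mehta (2023), bounds the regret of UCB through independent sets. It relies on observation being symmetric. For directed feedback, bounds in $\alpha$ are known for exponential weights (Alon et al. 2017), randomized elimination (Cohen, Hazan, and Koren 2016), and a variant of Thompson sampling (Liu, Zheng, and Shroff 2018). We take the use of Turán's theorem from the first two of these works.

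In piecewise-stationary environments, Lu, Hu, and Zhang (2021) handle directed graphs by randomized elimination with resets. Gerogiannis et al. (2026) handle undirected graphs by change detection, assuming well-separated changes. Thus dependence on $\alpha$ is already attainable by other kinds of algorithms. Our contributions are that a deterministic index policy attains it, and that the forgetting rule controls it as in the table.

Taking a minimum of several confidence bounds is a familiar device, used for example in RAW-UCB (Seznec et al. 2020). We use it to limit how fast an index can rise.

## 3 Preliminary

The arms $[K]$ are the vertices of a directed graph with all self-loops. We write $a\to b$, and say that $a$ *observes* $b$, if playing $a$ reveals the reward of $b$. In round $t\in[T]$, where $T\ge2$, the learner plays $a_t$. The rewards $r_t(a)\in[0,1]$ have means $\mu_t(a)$. Their distributions are fixed in advance, and different rounds are independent. The dynamic regret is
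$$\mathrm{DR}(T)=\sum_{t=1}^T\Big(\max_a\mu_t(a)-\mu_t(a_t)\Big).$$
We assume $\sum_{t<T}\max_a|\mu_{t+1}(a)-\mu_t(a)|\le V$. The smallest positive gap in any round is $\Delta_{\min}$.

**Definition 1 (Independence Number).** *The number $\alpha$ is the largest size of a set of arms in which no arm observes another. We put $\tilde\alpha=\alpha\log_2(2K/\alpha)$.*

**Definition 2 (Forgetting Rules).** *Fix a memory length $\rho\in[T]$, and cut time into consecutive periods of $\rho$ rounds. In round $t$, a round $i<t$ has the following weight $w_{t,i}$.*

- *Restarts: $1$ if $i$ and $t$ are in the same period, and $0$ otherwise.*
- *Discounting: $e^{-(t-i)/\rho}$.*
- *Window of order $p\ge0$: $\big((\rho+1-t+i)/\rho\big)^p$ if $t-i\le\rho$, and $0$ otherwise.*

Order $0$ is the ordinary sliding window. The *count* and the empirical mean of an arm are
$$O_t(a)=\sum_{i<t}w_{t,i}\mathbb 1\{a_i\to a\},\qquad \hat\mu_t(a)=\frac1{O_t(a)}\sum_{i<t}w_{t,i}\mathbb 1\{a_i\to a\}\,r_i(a).$$
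A confidence bound based on a zero count is $+\infty$. All results hold under arbitrary tie-breaking. Hidden constants depend only on $p$, and $\tilde O,\tilde\Theta$ also hide powers of $\log(KT)$. Proofs are in the appendices.

## 4 Warm-up: Sliding Windows

Call a policy *plain* if in every round $t>\rho$ it plays a maximizer of
$$\hat\mu_t(a)+\sqrt{\lambda_a/O_t(a)}.$$
Here $\lambda_a\in[\lambda,4\lambda]$ for some $\lambda\ge1$, and $\lambda_a$ depends on $a$ only through the number $d_a$ of arms that observe $a$. For $\rho\ge K$, UCB-NEW with in-neighborhoods is plain, with $\lambda_a=\frac32\log(d_a^{1/3}\rho)$.

The difficulty appears on a ring of $2k+1$ suboptimal arms, each of which observes itself and its $k$ predecessors. Suppose the policy wants $n$ observations of each arm in its window. Playing two opposite arms $n$ times each would suffice.

Suppose instead that the window holds $n$ plays of each of $k+1$ consecutive arms, in order. As the oldest plays expire, exactly one arm falls short, namely the next arm on the ring. The policy plays it $n$ times, and the same configuration reappears one step further on. One small change in the rewards is enough to start this cycle.

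**Theorem 1.** *For every $K\in\{6,9,12,\dots\}$ there is a graph with $K$ arms and $\alpha=1$ with the following property. For every plain policy with a sliding window of length $18K\lambda\le\rho\le T/16$, there are deterministic rewards that change once, by an arbitrarily small amount, for which*
$$\mathrm{DR}(T)=\Omega\big(T\sqrt{\lambda K/\rho}\big).$$

## 5 Improved Algorithm: Ratchet-UCB

Without forgetting, the same greedy behavior is efficient on every directed graph. This follows from a counting lemma, which is our main tool.

**Lemma 1.** *Let $b_1,\dots,b_N$ be arms and let $0\le z_1\le\dots\le z_N\le m$ be real numbers. Suppose that*
$$|\{l: i\le l<j,\ b_l\to b_j\}|\le z_j-z_i\qquad\text{for all } i\le j.$$
*Then $N\le K+7\tilde\alpha m$.*

For example, suppose we always play a least observed arm, and let $z_j$ be the smallest count before round $j$. The hypothesis holds. Hence every arm has been observed more than $m$ times after $K+7\tilde\alpha m$ rounds.

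To apply the lemma to UCB, we need an index that falls by a definite amount with each observation and otherwise rises slowly. The usual index lacks this property, because a lucky reward raises it. For $s\le t$, define
$$O_{t,s}(a)=\sum_{i<s}w_{t,i}\mathbb 1\{a_i\to a\},\qquad c_{t,s}(a)=\sqrt{\lambda/O_{t,s}(a)},\qquad c_t=c_{t,t}.$$
Thus $O_{t,s}$ is the weight that observations made before round $s$ still carry in round $t$. Our index is
$$U_t(a)=\min_{s\le t}\big\{\hat\mu_s(a)+c_{t,s}(a)\big\}+c_t(a).\tag{1}$$
The first term is the best past confidence bound, widened as its data are forgotten. New observations cannot raise it. The second term falls with every observation. Under restarts, the first term is just a running minimum.

> **Algorithm 1: Ratchet-UCB**
>
> **Input:** horizon $T$, a forgetting rule, memory length $\rho$
>
> 1. Set $\lambda=128\log(2KT^3)$.
> 2. For $t=1,\dots,T$, play $a_t\in\arg\max_aU_t(a)$ and record the revealed rewards.

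**Theorem 2.** *With restarts or discounting, on every directed graph, Ratchet-UCB satisfies*
$$\mathbb E[\mathrm{DR}(T)]=O\left(\rho V\log T+\frac T\rho\left(\min\Big\{\sqrt{\lambda\tilde\alpha\rho},\ \frac{\lambda\tilde\alpha}{\Delta_{\min}}\Big\}+\lambda K\right)\right).$$
*For $V=0$ and $\rho=T$, this is $\tilde O(\sqrt{\alpha T}+K)$. For $V\ge1$, $T/V\ge K^3$ and $\rho=\lceil\alpha^{1/3}(T/V)^{2/3}\rceil$, it is $\tilde O((\alpha V)^{1/3}T^{2/3})$.*

**Remark 1.** Theorem 1 also holds for Ratchet-UCB with a sliding window, by Lemma 2 below. The two theorems therefore compare the same index under different forgetting rules.

**Remark 2.** A deterministic policy that is not given the graph cannot avoid the additive $K$ in the stationary bound. Show it only zero rewards, order the arms by first play with unplayed arms last, and let each arm observe those before it. Giving the last arm reward $1$ is consistent with this history until that arm is played. Then $\alpha=1$ and the regret is at least $\min\{K-1,T\}$.

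## 6 Tapered Windows

The forgetting rules differ in how quickly a count can vanish. Under discounting, losing half of any count takes order $\rho$ rounds. In a window of order $p$, a count $n\approx\rho k^{-p-1}$ can vanish in $\rho/k$ rounds. This can happen to $k$ groups of $\alpha$ arms in turn within one window. Restoring their counts takes $k\alpha n$ plays, at a gap of about $n^{-1/2}$. These plays must fit in the window, and $k\alpha\le K$. Optimizing over $k$ leads to
$$A_p=\begin{cases}\min\{K,\ \alpha^{1+p}K^{1-p}\},&0\le p\le1,\\ \min\{K,\ \alpha^{1+1/p}\},&p\ge1.\end{cases}$$
The next two theorems show that $A_p$ is the correct quantity.

**Theorem 3.** *With a window of order $p$, on every directed graph, Ratchet-UCB satisfies*
$$\mathbb E[\mathrm{DR}(T)]=\tilde O\Big(\rho V+T\sqrt{A_p/\rho}+KT\rho^{-3/4}\Big).$$

Put $\kappa=8^{-p-2}/(p+1)$ and $\rho_0=8\lambda K^{p+1}/\kappa$.

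**Theorem 4.** *For $p\ge0$ and $K\ge3\alpha$, there is a graph with $K$ arms and independence number $\alpha$ with the following property. Let $V\ge1$ and $\rho_0\le\rho\le T/5$. Take Ratchet-UCB or any plain policy, with a window of order $p$ and length $\rho$. Then some environment with variation at most $V$ forces*
$$\mathrm{DR}(T)=\Omega\Big(\min\{\rho V,T\}+T\sqrt{\lambda A_p/\rho}\Big).$$

**Corollary 1.** *Let $K\ge3\alpha$, $V\ge1$ and $T/V\ge(K\rho_0)^3$. Take the worst case over graphs with parameters $(K,\alpha)$ and environments with variation at most $V$. With a window of order $p$ and the best length $\rho\in[T]$, the expected dynamic regret of Ratchet-UCB is*
$$\tilde\Theta\big((A_pV)^{1/3}T^{2/3}\big).$$

**Remark 3.** On undirected graphs, Ratchet-UCB has regret $\tilde O(\rho V+T\sqrt{\alpha/\rho})$ under every rule in Definition 2 (Appendix D). The separation therefore requires directed edges.

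## 7 Conclusion and Future Work

A deterministic UCB index can exploit directed side observations down to the independence number. How much of this gain survives forgetting depends on the edge of the window, and a hard edge can remove all of it.

Our results are worst-case statements about the specified index policies, with a tuned memory length. The lower bounds use deterministic rewards and nearly tied best arms. It remains to determine how long the cycle of Theorem 1 survives when all rewards are noisy. It would also be interesting to find the counterpart of $A_p$ when the number of changes is bounded, since the construction for Theorem 4 uses many small changes.

## A Proof of Theorem 1

Both lower bounds use *control arms*, meaning arms that every arm observes. Write $\beta_a(x)=\sqrt{\lambda_a/x}$. All control arms have the same count and the same bonus function, which we call $\beta$. A plain policy therefore ranks them by empirical mean. We call the highest ranked one the *leader*.

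**Lemma 2.** *Suppose all rewards of control arms are sufficiently close to $1/2$, and every other arm has a constant deterministic reward. Then Ratchet-UCB with a window coincides with the plain policy with $\lambda_a=4\lambda$.*

*Proof.* It suffices to show that the minimum in (1) is attained at $s=t$. For an arm with constant reward, this holds because $c_{t,s}\ge c_t$. For a control arm, the finitely many differences $c_{t,s}-c_t$ with $s<t$ are positive and do not depend on the plays. They exceed all differences between its empirical means once its rewards are close enough to $1/2$. ∎

**The graph.** Let $K=3k+3$. There are $2k+1$ ring arms $b_y$, indexed modulo $2k+1$, and $k+2$ control arms $g_0,\dots,g_{k+1}$. Among the ring arms:

- $b_y$ observes $b_{y-k},\dots,b_y$;
- $g_0$ observes all, and $g_{k+1}$ observes none;
- for $1\le i\le k$, $g_i$ observes the same ones as $b_{i-k-1}$.

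Any two arms are joined in at least one direction, so $\alpha=1$.

**The rewards.** Let $n=\lfloor\rho/K\rfloor$, so that $n-1\ge16\lambda$. Each ring arm $a$ has constant reward $1/2-\Delta_a$, where
$$\beta_a(n)<\Delta_a+\beta(\rho)<\beta_a(n-1).$$
Since $\rho\ge6n$, we have $\frac16\sqrt{\lambda/n}\le\Delta_a\le\frac12$.

Define the affine functions $\ell_i(j)=\sum_{l=1}^i(j-ln+\frac12)$. Arm $g_i$ has reward $\frac12+\eta\ell_i(0)$ up to round $2\rho$, and $\frac12+\eta\ell_i(\rho)$ afterwards. For all small enough $\eta>0$, the policy obeys the following rule after round $\rho$:

> If some ring arm has count below $n$, such an arm is played. Otherwise the leader is played.

In rounds $\rho+1,\dots,2\rho$ the leader is $g_0$. In round $2\rho+1+j$ with $0\le j\le\rho$, the empirical mean of $g_i$ is $\frac12+\eta\ell_i(j)$. The leader is then $g_i$ with $i=\min\{\lfloor j/n\rfloor,k+1\}$. Afterwards it remains $g_{k+1}$.

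For $y=m(k+1)+i$ with $m\ge-1$ and $0\le i\le k$, define the set of rounds
$$S_y=2\rho+(m+1)(\rho+1)+in+\{1,\dots,n\}.$$
These sets are disjoint and occur in order, and $S_{y+k+1}=S_y+\rho+1$.

**Starting the cycle.** After round $\rho$, a ring arm is played at most $n$ times in any $\rho$ consecutive rounds. The window of each round in $S_{-k-1}$ therefore contains at least $\rho-(2k+1)n\ge n$ plays of $g_0$. So $g_0$ is played throughout $S_{-k-1}$. These $n$ plays stay in the window through $S_{-1}$. Hence $g_i$ is played throughout $S_{i-k-1}$ for $1\le i\le k$, and it observes the ring as $b_{i-k-1}$ would.

**Continuing the cycle.** We prove by induction over the rounds after $S_{-1}$ that $b_y$ is played throughout $S_y$ and that $g_{k+1}$ is played in all other rounds.

Suppose $t$ lies between $S_y$ and $S_{y+1}$. Its window contains all of $S_{y-k}$ and $S_y$. These give at least $n$ observations of each of $b_{y-2k},\dots,b_y$, which is the whole ring. So $g_{k+1}$ is played.

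Suppose $t$ is the $q$-th round of $S_y$. Apart from plays of $g_{k+1}$, its window consists of the last $n-q$ rounds of $S_{y-k-1}$, all of $S_{y-k},\dots,S_{y-1}$, and the first $q-1$ rounds of $S_y$. The complete sets give at least $n$ observations of each of $b_{y-2k},\dots,b_{y-1}$, and none of $b_y$. The two partial sets give $n-1$ observations of $b_y=b_{y-2k-1}$. So $b_y$ is played.

From $S_0$ on, every $\rho+1$ consecutive rounds contain $(k+1)n\ge\rho/6$ ring plays. Each costs at least $\frac16\sqrt{\lambda K/\rho}$. Since $\rho\le T/16$, the theorem follows. ∎

## B Proof of Lemma 1

We use Turán's theorem in this form: an undirected graph with $M$ vertices and average degree $d$ has an independent set of size at least $M/(d+1)$.

At most $K$ positions are the last occurrence of their arm. For any other position $i$, let $i^+$ be the next occurrence of $b_i$, and put $d_i=z_{i^+}-z_i$. The self-loop and the hypothesis give $d_i\ge1$.

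Fix $D\in\{1,2,4,\dots\}$ and an integer $q\ge0$, and suppose that
$$F=\{i:\ D\le d_i<2D,\ \ qD\le z_i<(q+1)D\}$$
is nonempty. For $i\in F$ we have $z_{i^+}\ge(q+1)D$, so $i^+$ comes after every element of $F$. Apply the hypothesis to the positions $\min F$ and $i^+$. It shows that fewer than $3D$ elements $l\in F$, including $i$ itself, satisfy $b_l\to b_i$.

Join two elements of $F$ if either of their arms observes the other. This graph has average degree at most $6D-2$. Its independence number is at most $\alpha$, because positions with the same arm are joined. Hence $|F|\le6\alpha D$.

A nonempty $F$ requires $(q+1)D\le m$, which leaves at most $m/D$ values of $q$. So each $D$ accounts for at most $6\alpha m$ positions.

Let $H=\lceil\log_2(K/\alpha)\rceil$. The $d_i$ of a single arm sum to at most $m$, so at most $Km/2^H\le\alpha m$ positions have $d_i\ge2^H$. Altogether,
$$N\le K+(6H+1)\alpha m\le K+7\tilde\alpha m.\qquad∎$$

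## C Proof of Theorem 2

Everything before the final paragraph of this appendix applies to all the rules in Definition 2.

**Concentration.** Fix $s$ and $a$. Put $x=\log(2KT^3)$ and
$$\xi=\sum_{i<s}w_{s,i}\mathbb 1\{a_i\to a\}\big(r_i(a)-\mu_i(a)\big).$$
By Hoeffding's lemma and $w^2\le w$, we have $\mathbb E\exp(\theta\xi-\theta^2O_s(a)/8)\le1$ for every real $\theta$. Apply Markov's inequality with $\theta=\pm2^{-j}\sqrt{8x}$. Outside an event of probability $2e^{-x}$, the condition $4^{j-1}<O_s(a)\le4^j$ implies $|\xi|\le\sqrt{2xO_s(a)}$. This bound is automatic when $O_s(a)\le1$.

A union bound over $s$, $a$ and $j\in[T]$ shows that, with probability at least $1-1/T$,
$$|\xi|\le\tfrac18\sqrt{\lambda O_s(a)}\qquad\text{for all }s,a.\tag{2}$$
Failure of (2) adds at most $1$ to the expected regret. We assume (2) from now on.

**Accuracy within a period.** Fix a period $P$. Let $\mu$ be the mean vector in its first round, and let $\mu^*=\max_a\mu(a)$. Let $P^+$ consist of $P$ and the $\lceil\log T\rceil+2$ preceding periods, or as many as exist. Let $v$ be the variation of the means within $P^+$. The sum of $v$ over all periods is $O(V\log T)$.

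For $t\in P$ and $s\le t$ with $O_{t,s}(a)>0$, we claim that
$$|\hat\mu_s(a)-\mu(a)|\le\tfrac14c_{t,s}(a)+v.\tag{3}$$
By (2), noise contributes at most $c_s(a)/8\le c_{t,s}(a)/8$. Rounds in $P^+$ contribute a bias of at most $v$. Under restarts or windows, $\hat\mu_s$ uses no other rounds.

Under discounting, $\hat\mu_s$ weights the rounds in proportion to $w_{t,i}$, and the rounds before $P^+$ have $\sum_iw_{t,i}\le1$. Their contribution is at most $\min\{1,1/O_{t,s}(a)\}\le c_{t,s}(a)/8$. This proves (3).

Since $c_{t,s}\ge c_t$, (3) gives
$$\mu(a)+\tfrac74c_t(a)-v\le U_t(a)\le\mu(a)+\tfrac94c_t(a)+v.\tag{4}$$
Let $u_t=U_t(a_t)$, which is the largest index in round $t$. Then
$$\mu^*-v\le u_t\le\mu(a_t)+\tfrac94c_t(a_t)+v.\tag{5}$$
Hence the regret in round $t$ is at most $\frac94c_t(a_t)+4v$.

**Grouping the rounds.** Within either half of $P$, all weights $w_{t,i}$ are at least a constant $\omega$. We may take $\omega=2^{-p}$ for windows and $\omega=1/2$ otherwise. In each half, an arm is therefore played at most $N/\omega+1$ times while its count is below $N$. Thus
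$$|\{t\in P:O_t(a_t)<N\}|=O(KN)\qquad\text{for }N\ge1.\tag{6}$$

For $n\in\{\lambda,4\lambda,16\lambda,\dots\}$, put
$$\varepsilon_n=\sqrt{\lambda/n},\qquad Q_n=\{t\in P:\ n\le O_t(a_t)<4n\}.$$
Counts never exceed $\rho$, so only $n\le\rho$ occurs. A round in $Q_n$ costs at most $40v$ if $\varepsilon_n<16v$, and at most $\frac52\varepsilon_n$ otherwise. Using (6) for counts below $\lambda$, the regret in $P$ is at most
$$40\rho v+O(\lambda K)+\tfrac52\sum_{n:\ \varepsilon_n\ge16v}\varepsilon_n|Q_n|.\tag{7}$$

**Stable intervals.** For a set $S$ of rounds, write $w_t(S)=\sum_{i\in S}w_{t,i}$. Call an interval $I\subseteq P$ *$(n,h)$-stable* if, for all $s\le t$ in $I$:

1. $t-s\le h$, and $w_{t,i}\ge1/2$ for $s\le i<t$;
2. every set $S$ of rounds before $s$ satisfies
$$w_s(S)-w_t(S)\le\frac{n+w_s(S)}{1000}\cdot\frac{t-s}h.$$

**Lemma 3.** *If $\varepsilon_n\ge16v$ and $I$ is $(n,h)$-stable, then $|Q_n\cap I|\le K+896\,\tilde\alpha n$.*

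*Proof.* Write $\varepsilon=\varepsilon_n$, and take $s\le t$ in $Q_n\cap I$. Let $j$ be the number of rounds in $[s,t)$ that observe $a_t$, and let $\delta=(t-s)/h\le1$. In this proof, all counts, radii, means and indices refer to the arm $a_t$. We first show that
$$U_s-U_t\ge\varepsilon\Big(\frac j{32n}-\delta\Big).\tag{8}$$
By stability, $O_t-O_{t,s}\ge j/2$. In particular $j<8n$.

If $O_s<n/4$, then $c_s>2\varepsilon$. So (4) gives $U_s-U_t\ge\frac54\varepsilon-2v\ge\varepsilon$, and (8) holds.

Now let $O_s\ge n/4$, so that $c_s\le2\varepsilon$. Let $r\le s$ attain the minimum in the definition of $U_s$. By (3),
$$\mu+\tfrac34c_{s,r}-v\le\hat\mu_r+c_{s,r}\le\hat\mu_s+c_s\le\mu+\tfrac54c_s+v.$$
Thus $c_{s,r}\le\frac72\varepsilon$, which means $O_{s,r}\ge4n/49$.

Stability and $O_{t,s}<4n$ imply $O_s\le5n$. Applying stability again, both $O_s-O_{t,s}$ and $O_{s,r}-O_{t,r}$ are at most $0.006\,n\delta$. It follows that $O_{t,s}\ge O_{t,r}\ge n/16$.

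The derivative of $O\mapsto\sqrt{\lambda/O}$ has absolute value at most $32\varepsilon/n$ for $O\ge n/16$, and at least $\varepsilon/(16n)$ for $O\le4n$. Since $U_t\le\hat\mu_r+c_{t,r}+c_t$, we obtain
$$U_s-U_t\ge(c_{s,r}-c_{t,r})+(c_s-c_{t,s})+(c_{t,s}-c_t)\ge-0.384\,\varepsilon\delta+\frac{\varepsilon j}{32n}.$$
This proves (8).

Define $z_t=32n(t/h-u_t/\varepsilon)$ for $t\in Q_n\cap I$. Since $u_s\ge U_s$ and $u_t=U_t$, inequality (8) gives $j\le z_t-z_s$. In particular $z$ is nondecreasing. By (5), the values $u_t$ lie in an interval of length $3\varepsilon$, so the values $z_t$ lie in an interval of length $128n$. After shifting $z$, Lemma 1 applies to the arms played in $Q_n\cap I$, with $m=128n$. ∎

**Restarts and discounting.** Under restarts, $P$ is $(n,\rho)$-stable. Under discounting, $w_s(S)-w_t(S)\le w_s(S)(t-s)/\rho$, so $P$ splits into $O(1)$ intervals that are $(n,\rho/1000)$-stable. In both cases each term in (7) satisfies
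$$\varepsilon_n|Q_n|=O\big(K\varepsilon_n+\min\{\rho\varepsilon_n,\ \lambda\tilde\alpha/\varepsilon_n\}\big).$$
The $\varepsilon_n$ are distinct powers of $1/2$, so these terms sum to $O(K+\sqrt{\lambda\tilde\alpha\rho})$. Terms with $\frac52\varepsilon_n<\Delta_{\min}$ count only rounds with zero regret and may be dropped. The remaining terms sum to $O(K+\lambda\tilde\alpha/\Delta_{\min})$. Summing (7) over the at most $2T/\rho$ periods proves the theorem. ∎

## D Proof of Theorem 3

Fix $n\le\rho$. Put $k=(\rho/n)^{1/(p+1)}\ge1$ and $H=\rho/k\ge1$, so that $(H/\rho)^p=n/H$. Let $\phi(j)=(j/\rho)^p$ for $j\ge1$, and let $\phi(0)=0$.

From one round to the next, each positive weight moves from $\phi(j)$ to $\phi(j-1)$, and different past rounds have different $j$. The losses with $j\le H$ telescope to at most $(H/\rho)^p$. For $j>H$, the loss is at most $(p+1)\phi(j)/H$. Hence every set $S$ of rounds before $t$ satisfies
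$$w_t(S)-w_{t+1}(S)\le\frac{(p+1)(n+w_t(S))}H.$$

Take $h=H/(1000(p+1))$. If $t-i\le h$, then $w_{t,i}\ge(1-h/\rho)^p\ge1/2$. So every subinterval of $P$ with at most $\lfloor h\rfloor+1$ rounds is $(n,h)$-stable, and $O(k)$ of them cover $P$. By Lemma 3 and (6), each set in (7) has size
$$|Q_n|=O\big(\min\{\rho,\ Kn,\ k\tilde\alpha n\}+K\min\{n,k\}\big).$$

Since $k\le\rho/n$, the second term multiplied by $\varepsilon_n$ is at most $K\sqrt\lambda\,\rho^{1/4}$. For the first term, substituting $n=\rho k^{-p-1}$ gives
$$\varepsilon_n\min\{\rho,Kn,k\alpha n\}=\sqrt{\lambda\rho\min\{X,Y,Z\}},$$
where $X=k^{p+1}$, $Y=K^2k^{-p-1}$ and $Z=\alpha^2k^{1-p}$. A minimum is at most any weighted geometric mean, and
$$\sqrt{XY}=K,\qquad Y^{\frac{1-p}2}Z^{\frac{1+p}2}=\alpha^{1+p}K^{1-p}\ \ (p\le1),\qquad X^{\frac{p-1}{2p}}Z^{\frac{p+1}{2p}}=\alpha^{1+1/p}\ \ (p\ge1).$$
Thus $\min\{X,Y,Z\}\le A_p$.

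There are $O(\log T)$ values of $n$, so (7) is $40\rho v+\tilde O(\sqrt{A_p\rho}+K\rho^{1/4})$. Summing over the periods completes the proof. ∎

*Proof of Remark 3.* We use the layering argument of Lykouris, Tardos, and Wali (2020). In one half of $P$, consider the rounds with $O_t(a_t)<N$. Join two of them if their arms are equal or adjacent. By symmetry of observation, each has at most $N/\omega$ earlier neighbors. Greedy coloring therefore splits them into at most $N/\omega+1$ independent sets.

So (6) holds with $\alpha$ in place of $K$. The regret in $P$ is then of order at most
$$\rho v+\min\{\rho,\alpha\lambda\}+\sum_n\varepsilon_n\min\{\rho,\alpha n\}=O\big(\rho v+\sqrt{\lambda\alpha\rho}\big).\qquad∎$$

## E Proofs of Theorem 4 and Corollary 1

**The graph.** Let $k=\lfloor K/(3\alpha)\rfloor$ if $p\le1$, and $k=\lfloor\min\{K/(3\alpha),\alpha^{1/p}\}\rfloor$ otherwise. In both cases $k\ge1$ and
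$$\min\{\alpha k,\ \alpha^2k^{1-p}\}\ge A_p/6.\tag{9}$$

Take groups $B_1,\dots,B_k$ of $\alpha$ arms each. The remaining arms, at least $k+1$ of them, are control arms and include $g_0,\dots,g_k$. Besides the control arms, an arm of $B_i$ observes itself and $B_1,\dots,B_{i-1}$, while $g_i$ observes $B_{i+1},\dots,B_k$. There are no other edges, and the independence number is $\alpha$.

After round $\rho$, each control arm has count $W=\sum_{j=1}^\rho(j/\rho)^p\ge\rho/(p+1)$. We give one environment for each term of the bound.

**The exploration term.** Put
$$h=\Big\lfloor\frac\rho{4k}\Big\rfloor\ge\frac\rho{8k},\qquad n=\kappa\rho\min\Big\{k^{-p-1},\ \frac1{k\alpha}\Big\}\ge8\lambda.$$
The value of $\kappa$ ensures that $W\ge64n$, that $\alpha n\le h$, and that
$$k\alpha(2^{p+1}n+1)\le\frac\rho4,\qquad 2^{-p}\,\frac\rho4\ge2n,\qquad\sum_{j=1}^h(j/\rho)^p\ge\frac{h^{p+1}}{(p+1)\rho^p}\ge2n.\tag{10}$$

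Each group arm $a$ has constant reward $1/2-\Delta_a$, where $\Delta_a=\beta_a(2n)-\beta(W)$. Then $\frac13\sqrt{\lambda/n}\le\Delta_a\le\frac12$.

Control arms have reward $1/2$, except that in round $t$ one of them receives an extra $\eta2^{t-T}$. This amount exceeds the sum of all earlier extras and has weight $1$ in round $t+1$, so its recipient leads in round $t+1$. We can therefore prescribe the sequence of leaders with variation at most $2\eta$.

For small $\eta$, Lemma 2 applies, and the following hold after round $\rho$:

- a group arm with count at least $2n$ is not played;
- no control arm is played while some group arm has count at most $n$;
- a control arm is played only when it is the leader.

Cut the rounds after round $\rho$ into cycles of length $4\rho$, and number the rounds of one cycle from $1$. Put $e_i=2\rho+2h(i-1)$ for $1\le i\le k$. Let $g_0$ lead in $(0,e_1]$, let $g_i$ lead in $(e_i,e_{i+1}]$ for $1\le i<k$, and let $g_k$ lead for the rest of the cycle.

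*Step 1: $g_0$ is played throughout $(\rho,e_1]$.* For such a round, consider the preceding $\lceil\rho/2\rceil$ rounds. As in (6), each group arm is played at most $2^{p+1}n+1$ times in them. By (10), they contain at least $\rho/4$ plays of $g_0$, each of weight at least $2^{-p}$. So every group arm has count at least $2n$.

*Step 2: no arm of $B_i$ is played in $(\rho,e_i+\rho-h]$.* Suppose an arm is observed in all of the $\rho$ rounds ending at round $e$. In each round of $(e,e+\rho-h]$, the oldest $h$ rounds of the window then observe it. By (10), its count is at least $2n$.

Apply this to all groups with $e=e_1$. Since $e_k\le e_1+\rho-h$, only leaders are played in $(\rho,e_k]$. Thus $B_i$ is observed throughout $(\rho,e_i]$. Applying the same fact with $e=e_i$ proves the step.

*Step 3: each group forces many plays.* Consider the disjoint intervals $I_i=(e_i+\rho,\ e_i+\rho+h]$, which lie inside the cycle. The window of a round in $I_i$ starts after $e_i$, so it contains no play of $g_0,\dots,g_{i-1}$. By Step 2, it contains no play from $B_{i+1},\dots,B_k$. Within that window, an arm of $B_i$ is therefore observed only by its own plays.

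If a control arm is played during $I_i$, each arm of $B_i$ has thus been played more than $n$ times in this cycle. Otherwise all $h\ge\alpha n$ rounds of $I_i$ are plays of group arms. One of these alternatives holds for at least $k/2$ values of $i$. Hence the cycle contains at least $k\alpha n/2$ plays of group arms.

By (9), the regret of the cycle is at least $k\alpha\sqrt{\lambda n}/6=\Omega(\sqrt{\lambda\rho A_p})$. There are at least $T/(10\rho)$ complete cycles, which gives $\Omega(T\sqrt{\lambda A_p/\rho})$.

**The lag term.** Let the rewards of $(g_0,g_1)$ alternate between $(1,0)$ and $(0,1)$ in segments of length $2\rho$. Stop alternating after $\min\{\lfloor V\rfloor,\lfloor T/(2\rho)\rfloor-1\}$ switches. All other arms have reward $0$.

Consider a round $t$ in which fewer than $W/2$ rounds of a new segment have been seen. For every $s\in(t-\rho,t]$, the previous segment carries more than half the weight in $\hat\mu_s$. The previous best arm then has a larger $\hat\mu_s$ than the current best arm, and their radii are equal. Under either index, the current best arm is not played.

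Each switch therefore costs at least $W/2$, for a total of $\Omega(\min\{\rho V,T\})$. Taking the worse of the two environments proves Theorem 4. ∎

*Proof of Corollary 1.* Let $R=(A_pV)^{1/3}T^{2/3}$, and note that $R\le T$. For the upper bound, take $\rho=\lceil A_p^{1/3}(T/V)^{2/3}\rceil$ in Theorem 3. Then $\rho\ge K^4$, so the third term is at most the second, and the bound is $\tilde O(R)$.

For the lower bound, use the graph above and consider three ranges of $\rho$.

If $\rho_0\le\rho\le T/5$, Theorem 4 gives $\Omega(R)$.

If $\rho>T/5$, use the lag construction with a single switch after round $\lceil T/2\rceil$. From then on the control arms have count at least $2^{-p}\lfloor T/10\rfloor$. The same majority argument gives regret $\Omega(T)$.

If $\rho<\rho_0$, give $g_k$ reward $1$ and all other arms reward $0$. After $\rho$ consecutive plays of $g_k$, the group arms have infinite index. So the regret is at least $\lfloor T/(\rho+1)\rfloor=\Omega(T/\rho_0)$. This is $\Omega(R)$, because $T/V\ge(K\rho_0)^3$. ∎
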